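\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LRU}{\mathrm{LRU}}

\title{Can software emulate the zero-in Ideal Cache?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Peserico and Scquizzato showed that when newly computed data are exempt from cold misses (\emph{zero-in} paging) no online paging algorithm is competitive, so that LRU no longer justifies the Ideal Cache of cache-oblivious algorithms. They suggested that help from programmers and compilers may be indispensable. We study how much such help can achieve. We place on top of LRU an online \emph{memory manager} that is told when each datum dies, may move and replicate (indivisible) data, and pays nothing for bookkeeping. If the block size is known, a manager restores a constant-factor guarantee at all capacities. If there are two possible block sizes, in general none does.

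Suppose a manager, on all programs of at most $N$ operations and for all tall caches, uses $A$ times the capacity of the zero-in Ideal Cache and stays within a factor $\rho$ of its cost (plus that of filling it once). We prove that $\min\{A,\rho\}\log(2A\rho)=\Omega(\log N)$, even if the manager is randomized and learns each lifetime at creation. Conversely, $\rho\le 3AN^{44/A}$ is achievable for every $A\ge22$. The best overhead at any constant augmentation $A\ge 22$ is thus $N^{\Theta(1/A)}$, and the augmentation needed for polylogarithmic overhead is $\Theta(\log N/\log\log N)$. In contrast, an LRU cache that can be told to discard dead blocks achieves $A=\rho=2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This work asks whether the negative result of Peserico and Scquizzato~\cite{zeroin} survives when software knows which data are dead and may rearrange memory accordingly. For caches of known block size it does not. For cache-oblivious software it does, in a form that can be quantified tightly. Section~\ref{sec:paging} reviews zero-in paging and the closest earlier work. Section~\ref{sec:managers} defines online memory managers, which move indivisible data, have free bookkeeping, and run on an LRU cache. Section~\ref{sec:repairs} shows that either a discard instruction or knowledge of the block size brings LRU within constant factors of the zero-in Ideal Cache. Section~\ref{sec:lower} contains our main result: without either, every manager loses, on some program and some tall cache, a factor polynomial in the length of the program, however large a constant its resource augmentation is. Section~\ref{sec:upper} gives a manager that matches the exponent of this loss within a constant factor, for augmentation at least $22$. Section~\ref{sec:end} discusses the consequences and the limits of these results.

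\section{Paging and the Ideal Cache}
\label{sec:paging}
An \emph{$(M,b)$-cache} sees memory as divided into aligned \emph{blocks} of $b$ cells, and holds up to $M/b$ of them ($M$ is a multiple of $b$). It starts empty, a cell can be accessed only while its block is cached, and every load of a block is a \emph{miss}. The cache is \emph{tall} if $M\ge b^2$. A cache-oblivious algorithm~\cite{flpr} knows neither $M$ nor $b$, and is analysed on an \emph{Ideal Cache} with optimal offline replacement. The analysis carries over to LRU by the following result.

\begin{fact}[\cite{st}; see also~\cite{flpr}]
\label{fact:st}
On any access sequence, with both caches initially empty, LRU with room for $2h$ blocks incurs at most twice as many misses as any policy with room for $h$ blocks.
\end{fact}

In the zero-in paging of~\cite{zeroin} the first access to a page of newly computed data is free. Fact~\ref{fact:st} then has no analogue: on a beam search an offline policy retains just the few nodes that will be expanded, and no online policy is competitive at any augmentation. That work concludes that the Ideal Cache model is undermined, and asks for a simple model of the assistance that programmers and compilers provide. Its lower bounds rest on the online algorithm not knowing which data are dead, and on the access sequence being fixed. We remove both handicaps.

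The closest positive result we know of is by Blelloch and Harper~\cite{bh}. They give a cost model for functional programs in which short-lived data cause no misses, and implement it with a garbage collector that knows the size of the cache. Architects have proposed several ways to tell a cache that some of its contents are dead~\cite{scrub,trash}. Online allocators that cannot move objects need a logarithmic factor of extra space~\cite{robson,alloc}, but this obstacle disappears once objects can be moved~\cite{realloc}, as they can here. Finally, obliviousness is known to have a price. Bilardi and Peserico~\cite{bp} exhibit computations with no schedule that is optimal on all memory hierarchies, and Brodal and Fagerberg~\cite{bf} separate cache-oblivious from cache-aware permuting, and sorting without a tall cache. Those results compare two kinds of algorithm in one cost model. We compare two cost models, with an oblivious algorithm on both sides.

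\section{Memory managers}
\label{sec:managers}
A \emph{program} is a sequence of operations on \emph{virtual} cells. An operation either \emph{creates} a datum in an empty cell or \emph{reads} a datum. The last read of each datum is flagged, and \emph{releases} it, emptying its cell. Every datum is eventually released, and is \emph{live} until then. (An update in place is a release followed by a creation.) The \emph{length} of a program is its number of operations.

A miss is a \emph{fault} if the block being loaded holds a live datum. Let $Q(M,b)$ be the least number of faults with which an offline policy can run the program on an $(M,b)$-cache. This is the cost of the \emph{zero-in Ideal Cache}. In the terms of~\cite{zeroin}, each maximal period in which a block is nonempty is a distinct zero-in page. We may assume that the Ideal Cache loads blocks only on demand and drops them as soon as they are empty. Then $Q(M,b)$ is also the number of times it evicts a nonempty block.

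A \emph{manager} receives the operations one at a time and executes each on \emph{physical} cells before seeing the next. To execute a creation it writes the datum into a cell of its choice, and to execute a read it reads a cell that holds a copy of the datum. It may also perform any number of \emph{copy steps}, each of which reads a copy and then writes it into another cell. Between steps it may abandon copies at no cost, and all copies of a datum are abandoned upon its release. There is no other way to produce a copy; this is the usual indivisibility assumption~\cite{av}. The manager may be randomized, and its computation and bookkeeping are free. Allocators and copying collectors fit this description, as does any online data structure that stores the same data as indivisible items.

We write $\LRU(M,b)$ for the number of faults of an LRU $(M,b)$-cache on the accesses of the manager. The accounting is again zero-in: evictions are free, and so are misses on blocks that hold no copy. The replacement rule, however, depends on recency alone.

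\begin{definition}
Let $A\ge1$ be an integer and $\rho\ge1$. A manager is \emph{$(A,\rho)$-faithful for $(M,b)$} on a class of programs if, on each of them,
\[
\E[\LRU(AM,b)]\le\rho\,\bigl(Q(M,b)+M/b\bigr).
\]
We call $A$ the \emph{augmentation} and $\rho$ the \emph{overhead}.
\end{definition}

To preserve cache-obliviousness, one and the same manager must be faithful for all $(M,b)$, or at least for all tall caches.

\section{Two easy repairs}
\label{sec:repairs}
The first repair needs hardware support but no manager. Let \emph{LRU with discard} be LRU, except that a block leaves the cache as soon as it becomes empty. A variant of the classical charging argument applies.

\begin{theorem}
\label{thm:discard}
For every program and every $(M,b)$, LRU with discard incurs at most $2Q(M,b)$ faults on a $(2M,b)$-cache.
\end{theorem}
\begin{proof}
Let $h=M/b$. A \emph{gap} is an interval between consecutive accesses to a block during which the block is nonempty. Call it \emph{costly} if the Ideal Cache evicts the block during it. Each fault of LRU follows an eviction of the same block. When LRU is about to evict, it holds $2h$ nonempty blocks, at least $h$ of which are absent from the Ideal Cache and thus in costly gaps. Charge $1/h$ to each such gap. A gap of a block $p$ is charged only upon the eviction of $p$, or of a block that was cached when the gap began and has not been accessed since. Hence it is charged at most $2h$ times.
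\end{proof}

The second repair works with plain LRU but needs to know $b$. It is the folklore practice of reusing the most recently freed memory first~\cite{wilson}.

\begin{theorem}
\label{thm:lifo}
For every $b$ there is a deterministic manager that performs no copy steps and is $(2,4)$-faithful for $(M,b)$, for all $M$ and on all programs. This holds even if all its misses are charged.
\end{theorem}
\begin{proof}
The manager keeps the free physical blocks on a stack. A virtual block that becomes nonempty takes the top one, and pushes it back on becoming empty.

Consider the following policy with $h=M/b$ slots. It holds the images of the blocks in the Ideal Cache, and a (possibly empty) top segment of the free stack; its other slots are \emph{idle}. When the Ideal Cache evicts a nonempty block, that slot becomes idle. A block that becomes empty stays cached, and extends the top segment. When the Ideal Cache faults, the policy loads the image into an idle slot or, if there is none, in place of the deepest cached free block. Taking a block from the free stack causes a miss only if the top segment is empty, and then an idle slot exists and is used up. There are $h$ idle slots initially, and $Q(M,b)$ are created later. The policy therefore incurs at most $2Q(M,b)+h$ misses, and Fact~\ref{fact:st} completes the proof.
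\end{proof}

For a single block size, then, recycling of addresses is a simple model of assistance under which the classical guarantees return. One might expect some cleverer form of recycling to work for all block sizes at once.

\section{A lower bound with two block sizes}
\label{sec:lower}
Our program maintains many stacks, each holding up to $r$ frames and fitting in one large block. Nested random selections decide which stacks grow another frame, and the full stacks are probed at random. Caches with small blocks force the manager to recycle the storage of the frames at each level, and forbid it to move older frames each time their stack is selected. Since few stacks are selected at a time, the recycled storage can lie next to few of the older frames. A typical stack therefore ends up spread over $r$ large blocks, and a cache with large blocks thrashes. Playing two block sizes against each other is an idea from~\cite{bf}, and the geometric hierarchy of epochs recalls the chronogram method~\cite{fs}.

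Fix an integer $A\ge1$ and a real $\rho\ge1$, and set
\[
r=\min\{A,\lceil3\rho\rceil\}+3,\qquad x=\lceil6A\rho r^5\rceil,\qquad s=x^{2r+3},\qquad B=rs,
\]
\[
n_j=Bx^{2j},\qquad V_j=sn_j\qquad(0\le j\le r+1).
\]
There is a set $S_{r+1}$ of $n_{r+1}$ \emph{stacks}. Each is an aligned virtual block of $B$ cells, divided into \emph{frames} $1,\dots,r$ of $s$ cells. For $1\le j\le r$ there is also a \emph{table} $j$, made of $xV_j$ cells that fill whole blocks. The sole purpose of the tables is to penalize a manager that does not recycle storage.

An \emph{epoch of level $j$}, $0\le j\le r$, begins by drawing a uniformly random subset $S_j$ of $n_j$ stacks from the current set $S_{j+1}$. It continues as follows.
\begin{itemize}
\item If $j\ge1$, it creates the data of frame $j$ in every stack of $S_j$, stack by stack. It then runs $x^4$ epochs of level $j-1$. Finally it reads and releases the data it created, in the order of their creation.
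\item If $j=0$, it performs $xB$ \emph{probes}. Each reads an independent, uniformly random datum among the $B^2$ in the stacks of $S_0$.
\end{itemize}
The program fills the tables in address order, and then runs $x^4$ epochs of level $r$. In addition, for each $j\ge1$, it reads table $j$ in address order right after every $x^2$-th epoch of level $j$; the last such scan releases the table.

The lifetime of each datum depends only on the time of its creation. We allow the manager to know the entire construction, and hence all lifetimes. It lacks only the outcomes of the random draws not yet made.

There are $E_j=x^{4(r+1-j)}$ epochs of level $j$. Let $T_j=E_jV_j$, so that $T_{j+1}=T_j/x^2$.

\begin{lemma}
\label{lem:ideal}
For every outcome of the draws, the program has length at most $4rx^{8r+8}$, and
\begin{equation}
\label{eq:caches}
Q(M,b)+\frac Mb\le
\begin{cases}
3T_j/x&\text{if }(M,b)=(2V_j,1),\quad 0\le j\le r,\\
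3T_j/x^2&\text{if }(M,b)=(2xV_j,1),\quad 1\le j\le r,\\
3E_0B&\text{if }(M,b)=(B^2,B).
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Divide the data into classes, in the order: frames $1$, table $1$, frames $2$, \dots, table $r$. The largest numbers of live data in these classes are $V_1,xV_1,V_2,\dots,xV_r$, which increase by a factor $x$. The numbers of reads in them, with the probes counted separately at the end, are
\[
T_1,\ T_1/x,\ T_2,\ \dots,\ T_r/x,\ E_0xB.
\]
Since $E_0xB=T_r/x^2=x^2V_r$, these decrease by a factor $x$. There are thus at most $2T_1$ reads, and the length is at most $4T_1=4rx^{8r+8}$.

For $b=1$, keep the data of an initial segment of the classes cached for their whole lives, and use one further cell for everything else. Only the probes and the reads in later classes can fault. Capacity $2V_j$ suffices for the classes up to frames $j$ (none if $j=0$), and leaves at most $2T_j/x$ faults. Capacity $2xV_j$ suffices for the classes up to table $j$, and leaves at most $2T_j/x^2$. In both cases $M\le x^2V_r\le T_j/x^2$.

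For $(B^2,B)$, the cache can hold all of $S_0$, so an epoch of level $0$ costs at most $B$ faults. Filling the tables is free. Creating and releasing frames $j$ costs at most $2E_jn_j$ in total, and scanning table $j$ at most $T_j/(xB)\le E_jn_j$. As $E_jn_j=E_0Bx^{-2j}$, we obtain $Q(B^2,B)\le2E_0B$.
\end{proof}

Suppose from now on, for a contradiction, that some manager is $(A,\rho)$-faithful on these programs for all the $2r+2$ caches in~\eqref{eq:caches}. We run the corresponding LRU caches side by side on its accesses:
\begin{center}
\begin{tabular}{lll}
cache & capacity & expected number of faults\\\hline
$C_j$\quad $(0\le j\le r)$ & $2AV_j$ cells & at most $E_j\cdot3\rho V_j/x$\\
$C'_j$\quad $(1\le j\le r)$ & $2AxV_j$ cells & at most $E_j\cdot3\rho V_j/x^2$\\
$C^*$ & $AB$ blocks of $B$ cells & at most $E_0\cdot3\rho B$
\end{tabular}
\end{center}
Each access of the manager is attributed to the latest operation it has received. A datum is \emph{touched} when a copy of it is read or written. Since the source of a copy step is read immediately before its destination is written, the following holds for each of the caches $C_j$ and $C'_j$:
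\begin{quote}
$(\ast)$ If at some moment a live datum has no copy in the cache, then the next access that touches it is a read, and is a fault.
\end{quote}

The manager does not pay for misses on empty cells. Nevertheless it cannot afford many of them, because they flush the tables.

\begin{lemma}
\label{lem:recycle}
Let $1\le j\le r$, and let $m$ be the number of misses of $C'_j$, faults or not, during a uniformly random epoch of level $j$. Then $\E[\min\{1,m/V_j\}]\le26A\rho/x$.
\end{lemma}
\begin{proof}
Let $W=xV_j$ be the size of table $j$. Then $C'_j$ has $K=2AW$ cells, and $C_j$ has at most $W/4$, since $x\ge8A$. A \emph{round} consists of a scan of table $j$ together with the $x^2$ epochs of level $j$ that precede it; these epochs are its \emph{body}. Let $f$ and $f'$ be the numbers of faults of $C_j$ and $C'_j$ in a uniformly random round. There are $E_j/x^2$ rounds, so $\E[f]\le3\rho W$ and $\E[f']\le3\rho W/x$. Call the round \emph{good} if $f'<W/4$. It fails to be good with probability at most $12\rho/x$.

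Cut the accesses in the body of a good round into \emph{phases}, ending each as soon as it has involved $K$ distinct cells. The last phase may be incomplete. In each phase $C'_j$ misses at most $K$ times.

At the end of a complete phase, $C'_j$ contains only cells accessed in the phase. A datum of table $j$ that was not touched in the phase thus has no copy in $C'_j$, and by $(\ast)$ causes a fault of $C'_j$ by the end of the scan. So fewer than $W/4$ data of the table are untouched in the phase. At most $W/4$ have a copy in $C_j$ when the phase begins. By $(\ast)$, each of the others causes a fault of $C_j$ within the phase, and there are at least $W/2$ of them.

Hence there are at most $2f/W$ complete phases, and $C'_j$ misses at most $K(1+2f/W)=2AW+4Af$ times in the body. A uniformly random epoch is a uniformly random one of the $x^2$ in a uniformly random round, so
\[
\E[\min\{1,m/V_j\}]\le\frac{12\rho}{x}+\frac{2AW+12A\rho W}{x^2V_j}\le\frac{26A\rho}{x}.\qedhere
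\]
\end{proof}

Now choose one of the $E_0xB$ probes uniformly at random, independently of everything else. For each $j$, the epoch of level $j$ that encloses it is uniformly random; from here on $S_j$ denotes the set drawn by that epoch. Let $t_j$ be the moment just before $S_j$ is drawn, and $t_{-1}$ the moment just before the target $y$ of the probe is drawn. In order of time these moments are $t_r,\dots,t_0,t_{-1}$. The \emph{level} of a datum in a stack is the number of its frame. The data of level $c$ in $S_0$ were created between $t_c$ and $t_{c-1}$.

For $1\le j\le r$, let $H_j$ be the set of cells in $C'_j$ at time $t_j$. In the rest of this section a block is a physical block of $B$ cells. A block is \emph{$j$-heavy} if more than $s/r^2$ of its cells are in $H_j$. We call a datum of level $c$ in a stack of $S_0$ \emph{regular} if all of the following hold.
\begin{enumerate}
\item[(a)] It is not touched between $t_{c-1}$ and $t_{-1}$.
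\item[(b)] At $t_{c-1}$, all its copies are in $H_c$.
\item[(c)] For $1\le i<c$, at $t_i$ none of its copies is in an $i$-heavy block.
\item[(d)] At $t_0$, none of its copies is in $C^*$.
\item[(e)] If a cell of $H_c$ holds a copy of it at $t_{c-1}$, then at $t_0$ the block of that cell holds copies of at most $s/r$ data from the other stacks of $S_0$.
\end{enumerate}
The set of regular data is determined by the history up to $t_{-1}$, where a history includes the manager's coins and the position of the chosen probe.

\begin{lemma}
\label{lem:regular}
The target $y$ is regular with probability at least $1-\frac1{2r}$.
\end{lemma}
\begin{proof}
Let $c$ be the level of $y$; it is independent of the history up to $t_{-1}$. Condition on its value, and let $0\le j\le c$. Given the history up to $t_{j-1}$, the stack of $y$ is uniform in $S_j$, because all the further selections leading to it are still to be made. So $y$ is uniform among $V_j$ live data, and for every set $Y$ of data determined by the history up to $t_{j-1}$,
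\begin{equation}
\label{eq:uniform}
\Pr[y\in Y]\le\E[\min\{1,|Y|/V_j\}].
\end{equation}
We bound the probability that each condition fails.

(a) Suppose $y$ is touched between $t_i$ and $t_{i-1}$, where $0\le i<c$. By $(\ast)$, either it has a copy in $C_i$ at $t_i$, or it causes a fault of $C_i$ between $t_i$ and $t_{i-1}$. By~\eqref{eq:uniform} with $j=i+1$, the first event has probability at most $2AV_i/V_{i+1}=2A/x^2$. By~\eqref{eq:uniform} with $j=i$ and the bound on the faults of $C_i$, the second has probability at most $3\rho/x$. The sum over $i$ is at most $5rA\rho/x$.

(b) All copies of $y$ are written after $t_c$. Each cell outside $H_c$ that is accessed between $t_c$ and $t_{c-1}$ causes a miss of $C'_c$, and holds at most one datum at $t_{c-1}$. By~\eqref{eq:uniform} with $j=c$ and Lemma~\ref{lem:recycle}, the probability of failure is at most $26A\rho/x$.

(c) The $i$-heavy blocks comprise at most $|H_i|\,(r^2/s)\,B\le2Axr^3V_i$ cells. By~\eqref{eq:uniform} with $j=i+1$, they hold a copy of $y$ at $t_i$ with probability at most $2Ar^3/x$. The sum over $i$ is at most $2Ar^4/x$.

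(d) By~\eqref{eq:uniform} with $j=1$, the probability of failure is at most $AB^2/V_1=Ar/x^2$.

(e) Let $\kappa$ be the number of cells of $H_c$ that hold a copy of $y$ at $t_{c-1}$. Given the history up to $t_{c-1}$, the datum $y$ is uniform among $V_c$ data, so $\E[\kappa]\le2Ax$. Now condition on $y$ and on the history up to $t_0$. This fixes those $\kappa$ cells and the contents of their blocks at $t_0$. Each stack of $S_1$ other than that of $y$ belongs to $S_0$ with probability $(n_0-1)/(n_1-1)\le x^{-2}$. Each of those blocks therefore holds, in expectation, copies of at most $B/x^2$ data from the other stacks of $S_0$. By Markov's inequality it holds more than $s/r$ with probability at most $r^2/x^2$. The probability of failure is at most $\E[\kappa]\,r^2/x^2\le2Ar^2/x$.

Since $r\ge4$, the five bounds add up to at most
\[
(2r^4+2r^2+6r+26)\frac{A\rho}{x}\le\frac{3r^4A\rho}{x}\le\frac1{2r}.\qedhere
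\]
\end{proof}

A block has room for $r$ frames, but can hold little more than one frame's worth of regular data.

\begin{lemma}
\label{lem:block}
At time $t_{-1}$, every block holds copies of at most $(1+2/r)s$ regular data.
\end{lemma}
\begin{proof}
By (a), every copy at $t_{-1}$ of a regular datum of level $c$ has been in place since $t_{c-1}$, and by (b) it lies in $H_c$. Consider a block that holds such a copy, and let $\sigma$ be the stack of the datum. By (e), the other stacks contribute at most $s/r$ regular data to the block.

It remains to count those of $\sigma$. Each level $c$ for which the block is not $c$-heavy contributes at most $s/r^2$, for a total of at most $s/r$. If the block is heavy for some level, let $i$ be the least one. By (c), the levels above $i$ contribute nothing. Level $i$ contributes at most the $s$ data of one frame.
\end{proof}

The preceding lemmas yield our main result.

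\begin{theorem}
\label{thm:lower}
Let $A\ge1$ be an integer, $\rho\ge1$, $r=\min\{A,\lceil3\rho\rceil\}+3$ and $x=\lceil6A\rho r^5\rceil$. There are $2r+2$ tall caches, with only two block sizes, such that no manager is $(A,\rho)$-faithful for all of them on the programs of length at most $4rx^{8r+8}$. This holds even for randomized managers that learn the release time of each datum at its creation.

Consequently, a manager that is $(A,\rho)$-faithful for all tall caches on the programs of length at most $N$ satisfies
\[
\min\{A,\rho\}\cdot\log(2A\rho)=\Omega(\log N),
\]
and for every fixed $A$ it has $\rho=\Omega\bigl(N^{1/(8A+32)}\bigr)$.
\end{theorem}
\begin{proof}
The caches are those in~\eqref{eq:caches}; we complete the contradiction. Let $\varphi$ be the number of faults of $C^*$ in the epoch of level $0$ that encloses the chosen probe, so that $\E[\varphi]\le3\rho B$.

Let $\beta$ be the number of blocks in $C^*$ at $t_{-1}$ that hold a copy of a regular datum. By (a), such a block has held that copy since $t_0$, and by (d) it was not cached at $t_0$. It was therefore loaded by a fault in this epoch. Hence $\beta\le\min\{AB,\varphi\}$, and $\E[\beta]\le(r-3)B$.

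Given the history up to $t_{-1}$, the target $y$ is uniform among $B^2$ data. By Lemma~\ref{lem:block}, the probability that it is regular and has a copy in $C^*$ is at most
\[
\frac{(1+2/r)s\cdot(r-3)B}{B^2}=\Bigl(1+\frac2r\Bigr)\Bigl(1-\frac3r\Bigr)\le1-\frac1r.
\]
By Lemma~\ref{lem:regular}, then, with probability at least $\frac1{2r}$ the target has no copy in $C^*$. In that case the probe causes a fault: the first copy of $y$ that the manager reads already existed at $t_{-1}$, and its block must be loaded while holding it. The epoch has $xB$ probes, so $\E[\varphi]\ge xB/(2r)>3\rho B$, a contradiction.

A manager faithful for all tall caches up to length $N$ must thus have $N<4rx^{8r+8}$. Both consequences follow, since $r\le7\min\{A,\rho\}$, $r\le A+3$ and $x\le7A\rho r^5$.
\end{proof}

The additive term $M/b$ is immaterial. Running $\nu$ times as many epochs of level $r$ multiplies every $E_j$ and $T_j$ by $\nu$ and leaves the proof unchanged. On programs of unbounded length, therefore, no additive term independent of the program would help. Nor would a better replacement policy, if it is charged in the classical way.

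\begin{corollary}
\label{cor:classical}
The bound $\min\{A,\rho\}\log(2A\rho)=\Omega(\log N)$ also holds if, in the definition of faithfulness, $\LRU(AM,b)$ is replaced by the number of misses of an optimal offline $(AM,b)$-cache on the manager's accesses.
\end{corollary}
\begin{proof}
By Fact~\ref{fact:st}, such a manager is $(2A,2\rho)$-faithful.
\end{proof}

Thus the classical and the zero-in Ideal Cache, which by Theorem~\ref{thm:lifo} are equivalent up to constant factors for managers that know the block size, are polynomially far apart for managers that do not.

\section{A tight trade-off}
\label{sec:upper}
We now show that the exponent $\Theta(1/A)$ is the right one. The manager keeps the live data in a few sorted runs and merges them on a fixed schedule. The scheme is a standard one, found in the logarithmic method~\cite{bs}, in log-structured merge trees~\cite{lsm} and, with accessed items returning to the first level, in hierarchical oblivious RAMs~\cite{go}. What needs proof is that its cost can be charged to the zero-in Ideal Cache, which may pay nothing for long stretches.

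\begin{theorem}
\label{thm:upper}
Let $N,L\ge1$ be integers and $R=\lfloor N^{1/L}\rfloor+1$. There is a deterministic manager that is $(22L,26RL)$-faithful for every $(M,b)$, tall or not, on all programs of length at most $N$. This holds even if all its misses are charged.
\end{theorem}
\begin{proof}
The manager has a scratch cell and, for each level $\ell=0,\dots,L-1$, two buffers of $N$ consecutive cells. \emph{Run $\ell$} occupies a prefix of one of the two buffers of its level and is sorted by virtual address. Some of its entries may have been abandoned; the others are \emph{valid}. Write $[t]_\ell=R^\ell\lfloor t/R^\ell\rfloor$, so that $[t]_0=t$ and $[t]_L=0$. After operation $t$, the valid entries of run $\ell$ will be the live data whose latest operation lies in $\bigl([t]_{\ell+1},[t]_\ell\bigr]$.

If operation $t$ is a creation, the manager writes the datum into the scratch cell. If it is a read, the manager reads the datum from its run, copies it to the scratch cell unless it is released, and abandons the old entry. Then let $\ell<L$ be largest such that $R^\ell$ divides $t$. The manager merges the datum in the scratch cell, if any, and the valid entries of runs $0,\dots,\ell$ into the unused buffer of level $\ell$. This becomes the new run $\ell$, the sources are abandoned, and the lower runs become empty. The invariant is preserved, since $[t]_0=\dots=[t]_\ell=t$ and $[t]_i=[t-1]_i$ for $i>\ell$.

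Fix $(M,b)$, and let $h=M/b$ and $Q=Q(M,b)$. Call a run \emph{long} if it is built with $z>2M$ entries. We claim that
\begin{equation}
\label{eq:long}
\sum_{\text{long runs}}\frac zb\le2RL\,Q.
\end{equation}
Consider a long run built at level $\ell$ by operation $t$. Its data lie in at least $z/b$ virtual blocks. Each of these was accessed in the window $\bigl([t]_{\ell+1},t\bigr]$ and has been nonempty since. At most $h$ of them are still in the Ideal Cache, which therefore evicted at least $z/b-h\ge z/(2b)$ nonempty blocks during the window. Each operation belongs to fewer than $R$ such windows per level, and~\eqref{eq:long} follows.

Now consider a replacement policy that holds three groups of physical blocks.
\begin{itemize}
\item Those containing the scratch cell or one of the first $2M$ cells of a buffer. There are at most $1+2L(2h+1)\le7Lh$ of them, and they are loaded once.
\item For each virtual block in the Ideal Cache and each current run, those containing valid entries from that virtual block. The entries lie within $b$ consecutive cells, so this group has at most $2Lh$ blocks.
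\item During a merge, the current block of each source run and of the destination, at most $L+1\le2Lh$ in all.
\end{itemize}
These $11Lh$ slots cover all accesses of the manager. A fault of the Ideal Cache costs the policy at most $2L$ misses. An empty virtual block entering the Ideal Cache costs none, since it has no valid entries. Runs that are not long lie within the first group. A long run spans at most $z/b+2\le2z/b$ blocks. Apart from the loads already counted, each of these is loaded at most three times: when it is written, when the second group is restored after that merge, and when the run is merged away. By~\eqref{eq:long}, the policy incurs at most
\[
7Lh+2LQ+12RL\,Q\le13RL\,(Q+h)
\]
misses. Fact~\ref{fact:st} completes the proof.
\end{proof}

Let $\rho(A,N)$ be the infimum of the overheads $\rho\ge1$ for which some manager is $(A,\rho)$-faithful for all tall caches on the programs of length at most $N$.

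\begin{corollary}
\label{cor:tight}
For every $A\ge22$ we have $\rho(A,N)\le3AN^{44/A}$. For large $N$ and $22\le A\le\log N/\log\log N$,
\[
\log\bigl(A\,\rho(A,N)\bigr)=\Theta\Bigl(\frac{\log N}{A}\Bigr),
\]
with absolute constants. In particular $\rho(A,N)=N^{\Theta(1/A)}$ for every fixed $A\ge22$. Overhead polylogarithmic in $N$ is achievable with augmentation $O(\log N/\log\log N)$, and not with augmentation $o(\log N/\log\log N)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $L=\lfloor A/22\rfloor\ge A/44$, noting that $26RL\le52LN^{1/L}\le3AN^{44/A}$ and that extra capacity never adds misses to LRU. In the stated range $\log A\le(\log N)/A$, which gives the remaining upper bounds. The lower bounds follow from $A\log(2A\rho)=\Omega(\log N)$, by Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusions}
\label{sec:end}
Zero-in accounting raises two distinct difficulties for LRU. The one identified in~\cite{zeroin} is that dead data cannot be recognized. The other remains when software does recognize them: it must keep them from cluttering the cache by reusing their storage, and reuse at one block size conflicts with spatial locality at another. With a known block size, or with a discard instruction, constant factors suffice. For an online, cache-oblivious manager the classical guarantee $A=\rho=2$ gives way to the trade-off of Corollary~\ref{cor:tight}.

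These results have limits. The lower bound assumes indivisible data and uses reads that depend on the input, so it does not cover a compiler that knows the whole access sequence. It applies to LRU under zero-in accounting, and to other policies only when they pay for all misses. Its parameters are very large, and it does not show that any particular published cache-oblivious algorithm is suboptimal. The managers in our upper bounds do not pay for address translation. Finally, Theorem~\ref{thm:lower} also shows that a constant overhead $\rho$ requires augmentation $N^{\Omega(1/\rho)}$. We have no matching upper bound at that end of the trade-off, and leave it open.

\end{document}
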